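\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{microtype}
\usepackage[space,noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\PU}{\mathcal{P}_{m,\mathbb{U}}}

\begin{document}

\title{Worst-Case Rates for Pliable Index Coding\\ with Exponentially Many Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pliable-index-coding problem with $m$ messages, where each receiver wants one new message, needs $m$ transmissions only if no receiver is absent. We ask how many transmissions can always be saved when at most $n$ receivers are present. Let $\Delta=\ln(2^m/n)$. With an unrestricted alphabet, we determine this saving up to a constant factor for all $n\le 2^{m-1}$. It is asymptotic to $2\Delta/\ln(m/\Delta)$ when $\ln m\ll\Delta\ll m$, and it equals $1+\lfloor 2c\rfloor$ when $n=\lfloor 2^m/m^c\rfloor$, with $c>0$ fixed and $m$ large. For a fixed field size $q$, $n=\lfloor 2^{Rm}\rfloor$, and large $m$, we find a phase transition at an explicit exponent $R_q<1$. The saving is linear in $m$ below $R_q$ and logarithmic at $R_q$. Above $R_q$ it is a constant, which we give exactly. When $\ln m\ll\Delta\ll m$, the field size needed to guarantee a saving of two is asymptotic to $\sqrt{m/(8\Delta)}$. Our codes are linear, and our converses hold for all codes.
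\end{abstract}

\section{Introduction}

In index coding~\cite{baryossef}, a sender holding $m$ messages broadcasts to $n$ receivers, each of which has some of the messages and demands a particular one that it lacks. In \emph{pliable index coding}~\cite{brahma}, a receiver is content with any one message that it lacks. Sending all $m$ messages always works, and a basic question is how much better the sender can do in the worst case, given $m$ and $n$.

Brahma and Fragouli~\cite{brahma} showed that $O(\log m\log n)$ transmissions suffice. Song and Fragouli~\cite{song} obtained $O(\log^2n)$, and Krishnan, Mathew, and Kalyanasundaram~\cite{krishnan} replaced $n$ in this bound by an overlap parameter. However, there can be as many as $2^m-1$ different receivers, and these guarantees exceed $m$ once $n$ is exponential in $m$.

With exponentially many receivers, optimal rates are known for structured problems. Liu and Tuninetti~\cite{liu} solved several classes of complete-$S$ problems, where the presence of a receiver depends only on how many messages it has. Ong, Vellambi, and Kliewer~\cite{ovk} turned attention to the \emph{absent} receivers. They proved that the optimal rate is $m$ if and only if (iff) no receiver is absent, and that $2^L-1$ suitably nested absent receivers bring it down to $m-L$. With Sadeghi, they later solved further nested patterns and all problems with at most four absent receivers~\cite{ovks,ovsk}.

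These results show that absent receivers save transmissions if they are well placed. This paper asks what they save \emph{however} they are placed. Write the largest optimal rate among problems with at most $n$ receivers as $m-s$, and let $\Delta=\ln(2^m/n)$. For exponentially large $n\le2^m-2$, the best general bounds that we can read off from the works above are $1\le s\le\lceil\Delta/\ln2\rceil$. We prove the following.

\begin{enumerate}
\item \emph{Unrestricted alphabets.} For all $n\le2^{m-1}$, the saving $s$ has order $1+\Delta/\ln(m/\Delta)$. We obtain the leading constant when $\ln m\ll\Delta\ll m$, and the exact value when $n=\lfloor2^m/m^c\rfloor$ with $c$ fixed and $m$ large. Thus rate $m$ needs every receiver, but for fixed $L\ge1$, the smallest fraction of receivers that can force a rate of at least $m-L$ is $m^{-L/2+o(1)}$.
\item \emph{Fixed alphabets.} For fixed $q$ and $L$, we determine, up to a constant factor, how many receivers are needed to prevent a saving of $L$ over $\F_q$. This gives the exact worst-case rate for $n=\lfloor2^{Rm}\rfloor$ and large $m$ whenever $R$ exceeds a threshold $R_q$. For binary messages, $R_2\approx0.918$. The saving is bounded above the threshold, logarithmic at it, and linear below it.
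\item \emph{The alphabet threshold.} When $\ln m\ll\Delta\ll m$, the change between these two behaviours occurs at the field size $\sqrt{m/(8\Delta)}$. A field smaller by any constant factor guarantees a saving of only one. A field larger by any constant factor guarantees a constant fraction of the unrestricted saving.
\end{enumerate}

Our converses steer the decoding chain of~\cite{ovk} towards a family of \emph{targets}, and apply the Plotkin bound to message vectors that share a codeword. Our codes are known constructions, placed at random so that every receiver they fail is absent.

The closest combinatorial work that we know of is Kleitman's theorem~\cite{kleitman} on families containing no two disjoint sets together with their union, completed by Frankl and Kupavskii~\cite{frankl}. After taking complements, it tells us how many absent receivers force the perfectly 2-nested pattern of~\cite{ovk}. Here we must allow for every pattern that some code, linear or not, can exploit. That the field size can affect the length of linear pliable index codes was observed in~\cite[App.~C]{songdet}.

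\subsection{Problem Formulation}

We follow the model of~\cite{ovk}. Let $[a:b]:=\{a,\dotsc,b\}$ and $X_H:=(X_i:i\in H)$. The sender has messages $X_1,\dotsc,X_m\in\F_q$, where $m\ge2$. A receiver is identified with the set $H\subsetneq[1:m]$ of messages that it has. A problem $\PU$ is given by the set $\UU$ of \emph{present} receivers. All other proper subsets of $[1:m]$ are \emph{absent} receivers.

A code of integer length $\ell$ consists of an encoder $\mathsf{E}:\F_q^m\to\F_q^\ell$ and an index $D(H)\notin H$ for each $H\in\UU$, such that the codeword $\mathsf{E}(X_{[1:m]})$ and $X_H$ determine $X_{D(H)}$. The least such $\ell$ is the optimal broadcast rate $\beta_q(\PU)$, and $\beta:=\inf_q\beta_q$.

\begin{definition}
For $n\in[1:2^m-1]$, the \emph{guaranteed savings} are
\begin{align*}
s_q(m,n)&:=m-\max_{|\UU|\le n}\beta_q(\PU),\\
s(m,n)&:=m-\max_{|\UU|\le n}\beta(\PU).
\end{align*}
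\end{definition}

Clearly $s\ge s_q$. By~\cite[Thms.~1 and 2]{ovk}, both equal $0$ for $n=2^m-1$, both equal $1$ for $2^{m-1}-1\le n\le2^m-2$, and
\begin{equation}
s_q(m,n)\ge1\quad\text{for all }n\le2^m-2.\label{eq:one}
\end{equation}
Throughout, we write
\begin{equation}
\Delta:=\ln(2^m/n),\qquad\rho:=\sqrt{m/\Delta}.
\end{equation}
Note that $\rho\ge1/\sqrt{\ln2}>1$. The binary entropy function, in bits, is denoted by $h$. We write $a\ll b$ for $a/b\to0$.

If $H$ is a uniformly random subset of $[1:m]$, then $|H|=(1+Y)m/2$, where $Y$ is the mean of $m$ independent uniform signs. We will use the standard estimates, for $\lambda,\eta\ge0$,
\begin{equation}
\mathbb{E}\,e^{\lambda Y}\le e^{\lambda^2/(2m)},\qquad\Pr[\pm Y\ge\eta]\le e^{-m\eta^2/2}.\label{eq:hoeffding}
\end{equation}

\section{New Lower Bounds}

\subsection{A lower bound via decoding chains with targets}

We recall the decoding chain of~\cite[Alg.~1]{ovk}. Fix a code of length $\ell$ and start with $C=S=\emptyset$. While $C\ne[1:m]$, extend $C$ by one message. If receiver $C$ is present, add $D(C)$. If it is absent, add a message of our choice and also record it in $S$. Such a message is said to be \emph{skipped}.

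By induction, the codeword and $X_S$ determine $X_C$ at every stage. At the end, they determine all messages, so
\begin{equation}
\ell\ge m-|S|.\label{eq:chain}
\end{equation}

To choose the skipped messages, we use a non-empty family $\TT$ of subsets of $[1:m]$, called \emph{targets}. Let
\[
d(H):=\min_{T\in\TT}|T\setminus H|.
\]

\begin{lemma}\label{lem:steer}[Lower bound]
Suppose that $d(H)\le L$ for every absent receiver $H$.
\begin{enumerate}
\item For every code, there are a target $T$ and a set $S$ with $|S|\le L$ such that the codeword and $X_S$ determine $X_T$.
\item If, in addition, no absent receiver contains a target, then $\beta_q(\PU)\ge m-L$ for all $q$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If the chain never meets an absent receiver, both claims hold with $S=\emptyset$. Otherwise, let $H$ be the first absent receiver that it meets, and choose $T\in\TT$ with $|T\setminus H|\le L$. For as long as $T\nsubseteq C$, take every skipped message from $T\setminus C$. When $T\subseteq C$ is reached, we have $S\subseteq T\setminus H$, which proves the first claim. Under the additional assumption, the chain meets no further absent receiver, and \eqref{eq:chain} gives the second.
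\end{IEEEproof}

\subsection{Constructing targets that few receivers contain}

To apply Lemma~\ref{lem:steer}, we must make present all receivers that contain a target, and all that are far from every target. So we need almost every set to be close to a target without containing one. We achieve this with random targets, adapting Talagrand's construction of increasing sets with large boundary~\cite{talagrand}. Covering at random and then adding the uncovered sets is also a standard step for covering codes; see~\cite{cooper}.

\begin{lemma}\label{lem:targets}
Let $\Delta\ge\ln2$ and $\rho\ge160$, and let $L$ be an integer with $1\le L\le5\Delta$. Put $A:=6\Delta(20/\rho)^L$. There is a random family $\TT$ such that, for an independent uniformly random set $H\subseteq[1:m]$,
\begin{align}
\Pr[d(H)>L]&\le2e^{-3\Delta},\label{eq:far}\\
\Pr[d(H)=0]&\le A,\label{eq:inside}
\end{align}
and, for every $\zeta\ge0$,
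\begin{equation}
\Pr\bigl[d(H)=0,\ |H|\ge\tfrac{1+\zeta}{2}m\bigr]\le Ae^{\zeta\rho L/5-m\zeta^2/2}.\label{eq:high}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\kappa:=\lfloor\rho/5\rfloor\ge\rho/6$, $w:=\kappa L$, and $\eta:=\sqrt6/\rho\le1/2$. Form a random target $T$ by drawing $w$ messages uniformly and independently, with replacement.

Fix any set $H$ with $|H|\ge(1-\eta)m/2$. The number of draws outside $H$ is binomial, with success probability at most $(1+\eta)/2$. Raising this probability to $(1+\eta)/2$ only lowers the chance of at most $L$ successes. Hence
\begin{align*}
\Pr[|T\setminus H|\le L]&\ge\binom wL2^{-w}(1-\eta)^w\\
&\ge2^{-w}(\kappa/e)^L=:p.
\end{align*}
Here we used $\binom wL\ge\kappa^L$ and $(1-\eta)^w\ge e^{-2\eta w}\ge e^{-L}$. In particular, $p\le1$.

Let $\TT$ consist of $M:=\lceil3\Delta/p\rceil\le6\Delta/p$ independent targets. Each set $H$ as above has $d(H)>L$ with probability at most $(1-p)^M\le e^{-3\Delta}$. By \eqref{eq:hoeffding}, the smaller sets make up a fraction at most $e^{-m\eta^2/2}=e^{-3\Delta}$ of all sets. This proves \eqref{eq:far}.

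Now let $H$ be uniform, with $|H|=(1+Y)m/2$. Then
\[
\Pr[T\subseteq H]=2^{-w}\,\mathbb{E}(1+Y)^w\le2^{-w}e^{w^2/(2m)}.
\]
Since $w^2/(2m)\le L^2/(50\Delta)\le L/10$, we have
\[
M2^{-w}e^{w^2/(2m)}\le6\Delta(e^{1.1}/\kappa)^L\le A,
\]
and the union bound gives \eqref{eq:inside}. Likewise,
\begin{align*}
\Pr[T\subseteq H,\ Y\ge\zeta]&\le2^{-w}\,\mathbb{E}\,e^{wY+m\zeta(Y-\zeta)}\\
&\le2^{-w}e^{w^2/(2m)}e^{w\zeta-m\zeta^2/2}.
\end{align*}
As $w\le\rho L/5$, the union bound gives \eqref{eq:high}.
\end{IEEEproof}

\subsection{A lower bound based on the alphabet size}

Decoding chains give the same bound for all $q$. To bring in $q$, we regard a set of message vectors with a common codeword as a code in its own right, as in the duality between index codes and storage codes~\cite{mazumdar}. Define
\begin{equation}
\tau_L:=\sum_{i=0}^{L-1}q^{-i},\qquad\theta_L:=\frac1{1+\tau_L}.
\end{equation}
Then $\theta_1=1/2$, $\theta_2=q/(2q+1)$, and $\theta_L$ decreases to $\theta_\infty:=(q-1)/(2q-1)\ge1/3$.

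\begin{lemma}\label{lem:plotkin}
Fix a code for $\PU$ and $L\ge1$. Let $\mathcal{C}\subseteq\F_q^m$ consist of $q^L$ message vectors that have the same codeword and agree on a possibly empty set $T$. Suppose that $a<m-|H|<b$ for every absent receiver $H\supseteq T$. Then $\mathcal{C}$ has minimum Hamming distance greater than $a$, and fewer than $b$ non-constant coordinates. Moreover, $a\tau_L<b$.
\end{lemma}

\begin{IEEEproof}
Take any $\mathcal{A}\subseteq\mathcal{C}$ with $|\mathcal{A}|\ge2$, and let $H\supseteq T$ be the set of coordinates that are constant on $\mathcal{A}$. Receiver $H$ sees the same codeword and the same side information for all vectors in $\mathcal{A}$, while every message outside $H$ varies on $\mathcal{A}$. It can decode nothing, so it is absent. Applying this to pairs shows that the minimum distance $k$ exceeds $a$. Applying it to $\mathcal{C}$ shows that the number $N$ of non-constant coordinates is less than $b$.

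The last claim is Plotkin's argument~\cite{plotkin}. With $M=q^L$, each coordinate separates at most $M^2(1-1/q)$ ordered pairs of vectors. So $kM(M-1)\le NM^2(1-1/q)$, that is, $k\tau_L\le N$.
\end{IEEEproof}

For $0<\theta<1/2$, let $\WW_\theta$ be the set of receivers $H$ with $|H|\le\theta m$ or $|H|\ge(1-\theta)m$. This is a complete-$S$ problem, whose rate over large fields is known~\cite{liu}.

\begin{lemma}\label{lem:window}[Lower bound]
If $\beta_q(\mathcal{P}_{m,\WW_\theta})\le m-L$ with $L\ge1$, then some $q$-ary error-correcting code with $q^L$ words has length less than $(1-\theta)m$ and distance greater than $\theta m$. For $L\ge2$ and $\theta=\theta_L$, we have $\beta_q(\mathcal{P}_{m,\WW_\theta})\ge m-L+1$.
\end{lemma}

\begin{IEEEproof}
If $\ell\le m-L$, then some $q^L$ message vectors share a codeword. Apply Lemma~\ref{lem:plotkin} with $T=\emptyset$, $a=\theta m$, and $b=(1-\theta)m$, and delete the constant coordinates. For $\theta=\theta_L$, we have $a\tau_L=b$, a contradiction.
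\end{IEEEproof}

\section{New Upper Bounds}

\subsection{Linear codes and flats}

Let $G$ be a matrix over $\F_q$ with columns $g_1,\dotsc,g_m$. We call a \emph{proper} subset $F\subsetneq[1:m]$ a \emph{flat} of $G$ if no $g_i$ with $i\notin F$ lies in the span of $\{g_j:j\in F\}$. The next lemma is a dual form of the decoding criterion in~\cite{song}.

\begin{lemma}\label{lem:flats}
If $G$ has rank $L$ and all its flats are absent, then a linear code of length $m-L$ satisfies all receivers.
\end{lemma}

\begin{IEEEproof}
Let $\mathsf{E}:\F_q^m\to\F_q^{m-L}$ be linear, with the row space of $G$ as its kernel. A present receiver $H$ picks any vector $Z$ consistent with the codeword. Then $X_{[1:m]}=Z+uG$ for some row vector $u$, and the receiver knows $ug_j=X_j-Z_j$ for all $j\in H$. As $H$ is not a flat, some $g_i$ with $i\notin H$ is a linear combination of these $g_j$. The receiver computes $ug_i$, and hence $X_i$.
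\end{IEEEproof}

\subsection{An upper bound via randomly placed nested receivers}

We now show that a problem with few enough receivers always contains, among its absent receivers, a \emph{truncated nested} pattern in the sense of~\cite{ovks}. We first bound the probability that a biased random set is present.

\begin{lemma}\label{lem:bias}
Let $|\UU|\le n$ and $\eta\in[0,1]$. If $H$ contains each message independently with probability $(1-\eta)/2$, then
\[
\Pr[H\in\UU]\le\exp\bigl(-\Delta+\eta\sqrt{2m\Delta}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
The case $\eta=0$ is clear. Otherwise, let $r:=\sqrt{2\Delta/m}/\eta$. If $r\le1$, the bound exceeds one. If $r>1$, consider the density of the law of $H$ with respect to the uniform law. Its $r$th moment under the uniform law is
\[
\Bigl(\tfrac{(1-\eta)^r+(1+\eta)^r}{2}\Bigr)^m\le(\cosh r\eta)^m\le e^{mr^2\eta^2/2}.
\]
H\"older's inequality bounds the probability by $e^{-\Delta(1-1/r)}e^{mr\eta^2/2}$, which equals the stated expression.
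\end{IEEEproof}

\begin{lemma}\label{lem:nested}[Upper bound]
Suppose that $L:=\lfloor\Delta/\ln(160\rho)\rfloor\ge1$. Then $\beta_q(\PU)\le m-L-1$ whenever $|\UU|\le n$ and $q\ge14\rho L$.
\end{lemma}

\begin{IEEEproof}
Let $\kappa:=\lceil12\rho\rceil$ and $K:=(\kappa+1)L\le14\rho L$. Assign the messages independently to parts $P_0,\dotsc,P_K$. A message goes to each of $P_1,\dotsc,P_K$ with probability $1/(2\kappa L)$, and to $P_0$ otherwise. For $Q\subseteq[1:K]$ with $|Q|\le L$, let
\[
H_Q:=P_0\cup\textstyle\bigcup_{j\in Q}P_j.
\]
Call $Q$ \emph{bad} if $H_Q\in\UU$ or $H_Q=[1:m]$.

If $|Q|=L-i$, then $H_Q$ is distributed as in Lemma~\ref{lem:bias}, with $\eta=i/(\kappa L)$. Since $\sqrt{m\Delta}=\rho\Delta$ and $\Delta\le2L\ln(160\rho)$,
\[
\frac{\sqrt{2m\Delta}}{\kappa L}\le\frac14\ln(160\rho)\le\ln\frac\kappa2.
\]
Also, $\Pr[H_Q=[1:m]]\le2^{-m}\le e^{-\Delta}$. So $Q$ is bad with probability at most $2e^{-\Delta}(\kappa/2)^i$. The number of such $Q$ is $\binom K{L-i}\le\kappa^{-i}\binom KL$. Summing over $i$, the expected number of bad sets is at most
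\[
4e^{-\Delta}\binom KL\le4e^{-\Delta}(14e\rho)^L<e^{-\Delta}(160\rho)^L\le1.
\]

Fix a partition with no bad set. Then every $H_Q$ is absent, and at least $L+1$ of $P_1,\dotsc,P_K$ are non-empty. Choose distinct $a_1,\dotsc,a_K\in\F_q$. Set $g_i=0$ for $i\in P_0$, and $g_i=(1,a_j,\dotsc,a_j^L)^{\mathsf T}$ for $i\in P_j$ with $j\ge1$. Any $L+1$ distinct non-zero columns are independent, so $G$ has rank $L+1$.

A flat of $G$ contains $P_0$, contains every part that it meets, and meets at most $L$ of $P_1,\dotsc,P_K$. It is therefore some $H_Q$, and Lemma~\ref{lem:flats} applies.
\end{IEEEproof}

\subsection{An upper bound based on error-correcting codes}

For smaller fields, we take $G$ from an error-correcting code. By an $[N,L,k]$ code, we mean a linear code over $\F_q$ of length $N$, dimension $L$, and minimum distance at least $k$.

\begin{lemma}\label{lem:ecc}[Upper bound]
Suppose that an $[N,L,k]$ code with $N\le m-k$ has a generator matrix with at most $K$ distinct columns. Let
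\[
f:=\min\Bigl\{q^{L^2},\ \textstyle\sum_{j<L}\binom Kj\Bigr\}.
\]
If $nf<\binom mk$, then $s_q(m,n)\ge L$.
\end{lemma}

\begin{IEEEproof}
Append $m-N\ge k$ zero columns to the generator matrix to obtain $G$. Every flat $F$ contains the zero columns. Its columns span a proper subspace of $\F_q^L$, so some non-zero word of the code vanishes on $F$. Hence $k\le|F|\le m-k$. A flat is determined by this subspace, which is spanned by fewer than $L$ columns. So there are at most $f$ flats.

Fix $\UU$ with $|\UU|\le n$, and permute the columns uniformly at random. Each flat $F$ becomes a present receiver with probability at most $n/\binom m{|F|}\le n/\binom mk$. Some permutation thus makes all flats absent, and Lemma~\ref{lem:flats} applies.
\end{IEEEproof}

To match Lemma~\ref{lem:window}, we use the codes of Solomon and Stiffler~\cite{solomon}. We include the construction for completeness.

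\begin{lemma}\label{lem:ss}
For integers $L\ge2$ and $k\ge Lq^L$, there is an $[N,L,k]$ code with $N\le k\tau_L+L$.
\end{lemma}

\begin{IEEEproof}
Let $r:=\lceil k/q^{L-1}\rceil\ge qL$, and write $rq^{L-1}-k=\sum_{i=0}^{L-2}a_iq^i$ with $a_i\in[0:q-1]$. Choose one non-zero vector, called a point, in each one-dimensional subspace of $\F_q^L$. Take $r$ copies of each point as columns. For each $i$, fix a subspace $V_i$ of dimension $i+1$, and delete $a_i$ copies of each point in $V_i$. This is possible because $\sum_ia_i\le r$.

A non-zero linear form is non-zero at exactly $q^{L-1}$ points, of which at most $q^i$ lie in $V_i$. So it is non-zero on at least $k$ of the remaining columns. Their number is
\[
\frac{r(q^L-1)-\sum_ia_i(q^{i+1}-1)}{q-1}=\frac{qk-r+\sum_ia_i}{q-1}.
\]
As $r\ge kq^{1-L}$, this is at most $k\tau_L+L$.
\end{IEEEproof}

\section{Results on Worst-Case Broadcast Rates}

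We now combine these bounds, beginning with an unrestricted alphabet.

\begin{theorem}\label{thm:main}
For $1\le n\le2^{m-1}$,
\begin{equation}
s(m,n)\ge1+\left\lfloor\frac{\Delta}{\ln(160\rho)}\right\rfloor.\label{eq:ach}
\end{equation}
If also $\rho\ge160$, then
\begin{equation}
s(m,n)\le\left\lceil\frac{\Delta+\ln(12\Delta)}{\ln(\rho/20)}\right\rceil.\label{eq:con}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Achievability \eqref{eq:ach} follows from Lemma~\ref{lem:nested}, or from \eqref{eq:one} if the floor is zero.

For the converse, let $L$ be the right side of \eqref{eq:con}. We have $\Delta\ge\ln2$, $\ln(\rho/20)>2$, and $0<\ln(12\Delta)\le5\Delta$. So $1\le L\le3\Delta+1\le5\Delta$, and Lemma~\ref{lem:targets} applies. The choice of $L$ gives $A\le e^{-\Delta}/2$.

Let $\UU$ consist of all receivers $H$ with $d(H)=0$ or $d(H)>L$. By \eqref{eq:far} and \eqref{eq:inside},
\[
\mathbb{E}|\UU|\le2^m\bigl(2e^{-3\Delta}+e^{-\Delta}/2\bigr)\le2^me^{-\Delta}=n.
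\]
Fix $\TT$ for which $|\UU|\le n$. Lemma~\ref{lem:steer} gives $\beta_q(\PU)\ge m-L$ for all $q$.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
The following hold.
\begin{enumerate}
\item For all $1\le n\le2^{m-1}$, with absolute implied constants,
\[
s(m,n)=\Theta\Bigl(1+\frac{\Delta}{\ln(m/\Delta)}\Bigr).
\]
\item If $m\to\infty$ and $\ln m\ll\Delta\ll m$, then
\[
s(m,n)=(1+o(1))\frac{2\Delta}{\ln(m/\Delta)}.
\]
\item For fixed $c>0$ and all sufficiently large $m$,
\[
s\bigl(m,\lfloor2^m/m^c\rfloor\bigr)=1+\lfloor2c\rfloor.
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Recall that $\ln(m/\Delta)=2\ln\rho$ is bounded away from zero. Part~1 follows from Theorem~\ref{thm:main}, with the trivial bound $s\le m=\rho^2\Delta$ replacing \eqref{eq:con} when $\rho<160$.

In part~2, $\rho\to\infty$ and $\Delta/\ln\rho\to\infty$. So both bounds are $(1+o(1))\Delta/\ln\rho$.

In part~3, $c\ln m\le\Delta=c\ln m+o(1)$, and $160\rho\le\sqrt m$ for large $m$. Thus the fraction in \eqref{eq:ach} is at least $2c$. The fraction in \eqref{eq:con} tends to $2c$, which is less than $1+\lfloor2c\rfloor$.
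\end{IEEEproof}

By part~3, the least number of receivers that can force $\beta\ge m-L$ is $2^mm^{-L/2+o(1)}$ for each fixed $L\ge1$. Over a fixed field, exponentially fewer are enough.

\begin{theorem}\label{thm:fixed}
Let $L\ge2$ and $B_L:=\binom m{\lfloor\theta_Lm\rfloor}$.
\begin{enumerate}
\item If $n\ge2(q+1)B_L$, then $s_q(m,n)\le L-1$.
\item If $n<3^{-L}q^{-L^2}B_L$ and $m\ge5Lq^L$, then $s_q(m,n)\ge L$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $1\le i\le\theta_Lm$, we have $\binom m{i-1}/\binom mi\le1/\tau_L\le q/(q+1)$. Summing a geometric series gives $|\WW_{\theta_L}|\le2(q+1)B_L$. Part~1 now follows from Lemma~\ref{lem:window}.

For part~2, let $k:=\lfloor\theta_Lm\rfloor-L$. Since $\theta_L>1/3$ and $m\ge20L\ge12(L+1)$, we have $k\ge m/4\ge Lq^L$. Lemma~\ref{lem:ss} supplies an $[N,L,k]$ code with
\[
N\le(k+L)\tau_L\le(1-\theta_L)m\le m-k.
\]
As $\binom m{i+1}\le3\binom mi$ for $i\ge m/4$, we have $\binom mk\ge3^{-L}B_L>nq^{L^2}$. Lemma~\ref{lem:ecc} completes the proof.
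\end{IEEEproof}

The exponents of these thresholds accumulate at
\[
R_q:=h(\theta_\infty)=h\Bigl(\frac{q-1}{2q-1}\Bigr).
\]

\begin{theorem}\label{thm:phase}
Fix $q$ and $R\in(0,1)$, and let $n=\lfloor2^{Rm}\rfloor$. The following hold for all sufficiently large $m$.
\begin{enumerate}
\item If $R>R_q$, then
\[
s_q(m,n)=\max\{L\ge1:h(\theta_L)>R\}.
\]
\item If $R=R_q$, then
\[
\lfloor\log_q(m/\ln^3m)\rfloor\le s_q(m,n)\le\log_qm.
\]
\item If $R=R_q-\epsilon$ with $\epsilon>0$, then
\[
c_1\epsilon^2m\le s_q(m,n)\le c_2\epsilon^2\ln(2/\epsilon)\,m,
\]
where $c_1,c_2>0$ depend only on $q$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Implied constants depend only on $q$. By Stirling's formula, uniformly in $L\ge2$,
\begin{equation}
B_L=\Theta\bigl(2^{h(\theta_L)m}/\sqrt m\bigr).\label{eq:stirling}
\end{equation}

\underline{Case 1:} Let $L$ be the stated maximum, which exists because $h(\theta_L)$ decreases from $1$ to $R_q$. We get $s_q\ge L$ from \eqref{eq:one} if $L=1$, and from Theorem~\ref{thm:fixed} and \eqref{eq:stirling} otherwise. Since $h(\theta_{L+1})\le R$, we have $B_{L+1}=O(n/\sqrt m)$. So Theorem~\ref{thm:fixed} also gives $s_q\le L$.

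\underline{Case 2:} We have $\theta_L-\theta_\infty=\Theta(q^{-L})$, and $h'$ lies between positive constants on $[\theta_\infty,\theta_2]$. So \eqref{eq:stirling} becomes
\[
B_L=\Theta(n/\sqrt m)\cdot2^{\Theta(mq^{-L})}.
\]
For $L=\lceil\log_qm\rceil$, this is $O(n/\sqrt m)$, and Theorem~\ref{thm:fixed} gives $s_q\le L-1$. For $L=\lfloor\log_q(m/\ln^3m)\rfloor$, we have $B_L/n=e^{\Omega(\ln^3m)}$, while $3^Lq^{L^2}=e^{O(\ln^2m)}$ and $5Lq^L\le m$. Theorem~\ref{thm:fixed} then gives $s_q\ge L$.

\underline{Case 3:} Let $x(\theta):=\theta/(1-\theta)$, so that $x(\theta_\infty)=1-1/q$. On the interval of $\theta\le\theta_\infty$ with $h(\theta)\ge R_q/2$, both $h'$ and $x'$ lie between positive constants. On this interval,
\begin{equation}
1-1/q-x(\theta)=\Theta\bigl(R_q-h(\theta)\bigr).\label{eq:slope}
\end{equation}

For achievability, choose $\theta$ in the interval with $h(\theta)=R_q-\epsilon/2$. Let $k:=\lceil\theta m\rceil$, $N:=m-k$, and $L:=\lceil c_1\epsilon^2m\rceil$. We use the Gilbert--Varshamov argument. In a uniformly random $L\times N$ matrix, each non-trivial combination of the rows is a uniform vector. By \eqref{eq:slope} and Hoeffding's inequality, its weight is below $k$ with probability $e^{-\Omega(\epsilon^2m)}$. For small enough $c_1\le1/64$, the union bound yields an $[N,L,k]$ code.

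In Lemma~\ref{lem:ecc}, take $K=m$. The inequality $h(y)\le2\sqrt y$ gives $f\le2^{h(c_1\epsilon^2)m}\le2^{\epsilon m/4}$. Since $\binom mk=2^{(R+\epsilon/2-o(1))m}$, we obtain $s_q\ge L$.

For the converse, we may assume that $\epsilon\le R_q/4$, as $s_q\le m$ suffices otherwise. Choose $\theta$ in the interval with $h(\theta)=R_q-2\epsilon$. Then $|\WW_\theta|\le2^{h(\theta)m+1}\le n$. Lemma~\ref{lem:window} gives an error-correcting code with $q^{s_q}$ words, length between $\theta m$ and $m$, and relative distance at least $x=x(\theta)$.

The first linear-programming bound~\cite{mrrw,aaltonen} states that $q$-ary codes of growing length and relative distance at least $x<1-1/q$ have rate at most
\[
\frac{h(y)+y\log_2(q-1)}{\log_2q}+o(1),
\]
where $y=(\sqrt{(q-1)(1-x)}-\sqrt x)^2/q$. By \eqref{eq:slope}, $y=O(\epsilon^2)$. So the rate is $O(\epsilon^2\ln(2/\epsilon))$, as required.
\end{IEEEproof}

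\begin{example}
For $q=2$, we have $\theta_2=2/5$, $\theta_3=4/11$, and $\theta_4=8/23$, with entropies close to $0.971$, $0.946$, and $0.932$. For large $m$, the worst-case binary rates at $R=0.98$, $0.95$, and $0.94$ are therefore exactly $m-1$, $m-2$, and $m-3$. In all three cases, Corollary~\ref{cor:main} shows that a large field saves a number of transmissions linear in $m$.
\end{example}

Finally, we determine how large the field must be. The third part below uses targets and the Plotkin bound together.

\begin{theorem}\label{thm:alphabet}
Let $m\to\infty$ with $\ln m\ll\Delta\ll m$, and let $q$ vary with $m$. Put $q^*:=\sqrt{m/(8\Delta)}$, and fix $\gamma>0$.
\begin{enumerate}
\item If $\gamma<1$ and $q\le\gamma q^*$, then $s_q(m,n)=1$ for large $m$.
\item If $\gamma>1$ and $q\ge\gamma q^*$, then
\[
s_q(m,n)\ge\bigl(1-\gamma^{-2}-o(1)\bigr)s(m,n).
\]
\item If $1\le\gamma<2$ and $q\le\gamma q^*$, then
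\[
s_q(m,n)\le\bigl(4(\gamma-1)\gamma^{-2}+o(1)\bigr)s(m,n).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Here $q^*=\rho/\sqrt8\to\infty$, and $s(m,n)=(1+o(1))\Delta/\ln\rho\to\infty$ by Corollary~\ref{cor:main}.

\underline{Case 1:} Since $1-2\theta_2=1/(2q+1)$, \eqref{eq:hoeffding} gives
\[
\frac{|\WW_{\theta_2}|}{2^m}\le2\exp\Bigl(-\frac{m}{2(2q+1)^2}\Bigr)\le e^{-(\gamma^{-2}-o(1))\Delta}.
\]
So $|\WW_{\theta_2}|\le n$ for large $m$. Lemma~\ref{lem:window} and \eqref{eq:one} give $s_q=1$.

\underline{Case 2:} Let $q_0:=\gamma q^*$. Fix $\epsilon\in(0,1)$ small enough that $\phi:=1-(1+2\epsilon)^2\gamma^{-2}-\epsilon>0$, and set
\begin{gather*}
L:=\Bigl\lfloor\frac{\phi\Delta}{\ln\rho}\Bigr\rfloor,\quad\eta:=\frac{1+2\epsilon}{2q_0},\quad k:=\Bigl\lceil\frac{(1-\eta)m}{2}\Bigr\rceil,\\
b:=\Bigl\lfloor\frac{q_0}{\ln q_0}\Bigr\rfloor,\quad K:=\Bigl\lfloor\frac{m-k}{b}\Bigr\rfloor,\quad t:=\frac{(1+\epsilon)K}{q_0}.
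\end{gather*}
As $m=\Theta(\Delta q_0^2)$, we have $K=\Theta(\Delta q_0\ln q_0)$. Hence $L\ln q_0=o(K/q_0)$, $K/L=\rho^{1+o(1)}$, and $b=o(m/q_0)$.

Take a uniformly random $L\times K$ matrix over $\F_q$. By the Chernoff bound, the expected number of non-trivial row combinations with at least $t$ zeros is at most
\[
\Phi(q):=q^Le^{-K/q}\bigl(eK/(qt)\bigr)^t.
\]
For real $q\ge q_0$ and large $m$, the derivative of $\ln\Phi$ with respect to $\ln q$ is $L+K/q-t\le L-\epsilon K/q_0<0$. Using $(1+\epsilon)\ln(1+\epsilon)-\epsilon\ge\epsilon^2/3$, we get
\[
\ln\Phi(q)\le\ln\Phi(q_0)\le L\ln q_0-\frac{\epsilon^2K}{3q_0}<0.
\]
So some matrix has no such combination. Repeat each of its columns $b$ times. The resulting code has length $N=bK\le m-k$, where $N=(1+\eta)m/2-o(m/q_0)$. Every non-trivial row combination has weight at least
\[
N\Bigl(1-\frac{1+\epsilon}{q_0}\Bigr)=\frac m2\Bigl(1-\eta+\frac{\epsilon-o(1)}{q_0}\Bigr)\ge k.
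\]
It is thus an $[N,L,k]$ code with at most $K$ distinct columns.

In Lemma~\ref{lem:ecc}, we have $f\le(eK/L)^L=e^{(\phi+o(1))\Delta}$. Also,
\begin{align*}
\ln\frac{2^m}{\binom mk}&\le(1+o(1))\frac{m\eta^2}{2}+\ln(m+1)\\
&=\bigl((1+2\epsilon)^2\gamma^{-2}+o(1)\bigr)\Delta.
\end{align*}
Therefore $nf/\binom mk\le e^{-(\epsilon-o(1))\Delta}<1$, and $s_q\ge L$. Letting $\epsilon\to0$ proves the claim.

\underline{Case 3:} Fix $\epsilon>0$ small enough that $z:=2/\gamma-1-2\epsilon>0$. Set
\[
\xi:=\frac{(1+\epsilon)\sqrt2}{\rho},\quad\zeta:=\frac{z\sqrt2}{\rho},\quad L:=\Bigl\lceil\frac{(1-z^2+\epsilon)\Delta}{\ln\rho}\Bigr\rceil.
\]
For large $m$, take $\TT$ from Lemma~\ref{lem:targets}. Make receiver $H$ present iff \textsf{(a)}~$d(H)>L$; or \textsf{(b)}~$|H|\le(1-\xi)m/2$; or \textsf{(c)}~$d(H)=0$ and $|H|\ge(1+\zeta)m/2$. By \eqref{eq:far}, \eqref{eq:hoeffding}, and \eqref{eq:high}, respectively,
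\[
\frac{\mathbb{E}|\UU|}{2^m}\le2e^{-3\Delta}+e^{-(1+\epsilon)^2\Delta}+e^{-(1+\epsilon-o(1))\Delta}\le e^{-\Delta}.
\]
Fix $\TT$ for which $|\UU|\le n$.

Suppose that some code has length at most $m-L-2$. Take $T$ and $S$ from part~1 of Lemma~\ref{lem:steer}. By the pigeonhole principle, some $q^2$ message vectors share both the codeword and $X_S$, and so they agree on $T$. By \textsf{(b)} and \textsf{(c)}, every absent receiver $H\supseteq T$ satisfies
\[
(1-\zeta)m/2<m-|H|<(1+\xi)m/2.
\]
Lemma~\ref{lem:plotkin} gives $(1-\zeta)(1+1/q)<1+\xi$, that is,
\[
\frac{1-\zeta}{q}<\xi+\zeta=\Bigl(\frac2\gamma-\epsilon\Bigr)\frac{\sqrt2}{\rho}.
\]
This is impossible for large $m$, because $\zeta\to0$ and $1/q\ge(2/\gamma)\sqrt2/\rho$. Hence $s_q\le L+1$. As $\epsilon\to0$, the factor $1-z^2+\epsilon$ tends to $4(\gamma-1)\gamma^{-2}$.
\end{IEEEproof}

\begin{remark}
Some constants remain undetermined. For $n=\lfloor2^{Rm}\rfloor$ with $R$ fixed, we do not know the exact coefficient of the linear saving, either for unrestricted alphabets or for $R<R_q$. The bounds in parts~2 and~3 of Theorem~\ref{thm:alphabet} differ by a factor of up to two. Our estimates also concern the saving rather than the rate itself, so they do not improve the known bounds when $n$ is polynomial in $m$.
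\end{remark}

\end{document}
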